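# Regret Floors for Low-Dimensional Convex Surrogates in Sparse Multilabel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Busa-Fekete et al. (2022) give surrogate regret bounds for multi-label problems in which at most $s$ of the $m$ labels have conditional probability above $t<1/2$. Their surrogates use $m$ outputs. We determine, up to constant factors, how far this number can be reduced. We allow any convex surrogate and any decoder that are fixed before the distribution, and we allow arbitrary label dependence. For Hamming loss the threshold is of order $s+(m-s)t$. Above it, a consistent surrogate exists. Below it, every surrogate has worst-case regret $\Omega(s/m)$ at vanishing surrogate regret, even under a hard margin. This is the order of the regret of predicting no labels at all. For Precision@$\kappa$ with margin exponent $\beta$, the optimal residual regret with $d$ outputs is of order $\min\{1,tm/d\}^{1+\beta}$, provided $t>0$, $\kappa\le s$ and $12s\le d\le cm$ for a universal $c>0$. Both lower bounds come from a sharp theorem on raising many label probabilities at once while keeping $d$ arbitrary statistics unchanged.

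## 1 Introduction

In large-scale multi-label classification (MLC), an instance typically has a few likely labels and a long tail of unlikely ones. Busa-Fekete et al. [5] model this by asking that all but $s$ of the $m$ conditional label probabilities be at most $t$. Extending the binary theory of [2], they bound the Hamming regret by a power of a convex surrogate regret times a power of $s/m$. Sparsity thus improves the guarantee. It does not shrink the predictor, which still has one real output per label. Since the Bayes classifier selects at most $s$ labels, one may hope to prove a similar bound with about $s\log m$ outputs.

Several results encourage this hope. Compressed sensing reduces MLC to $O(s\log m)$ regression problems, with an error term that accounts for the tail [10]. Low-rank output layers can represent every sparse label set [8]. In multi-class problems, logarithmically many outputs suffice under low noise [1, 11, 16], or when abstaining costs at most $1/2$ [13].

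Less is known about obstructions. The least number of outputs of a consistent convex surrogate is the convex calibration dimension of [12]. The lower bound of that paper, recently applied to the $F_1$ and Jaccard losses [17, 18], is driven by ties between Bayes optimal predictions. For Hamming loss in the sparse model at most $s$ labels can be tied, and under a hard margin none can. Moreover, ruling out exact consistency does not say how much regret remains. Lower bounds for approximate consistency are listed as open for the Jaccard loss in [18].

We give matching bounds on the remaining regret for both losses studied in [5]. Our starting point is the observation of [12, 6] that a $d$-dimensional convex surrogate cannot separate distributions that agree on $d$ suitable statistics. The main work is to build a sparse distribution that agrees with a pure-tail distribution on those statistics and still has many likely labels. Two ingredients of that argument have precedents elsewhere. The noise we add resembles the $K$-norm mechanism of differential privacy [9], and we freeze endangered coordinates as in Beck's algorithm for the local lemma [3]. Our upper bound uses quantiles, as does [1], together with the familiar fact that a fine grid of quantiles hits every heavy atom. Letting one loss dominate another in order to elicit a second quantity is an idea from property elicitation (see [7]).

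**Main results.** Call the target regret that can persist as the surrogate regret tends to zero the *regret floor*. Let $\bar s=s+(m-s)t$, the largest expected number of labels per instance that the model permits. In all statements $c>0$ is a universal constant, the surrogate is chosen before the distribution, and labels may be dependent.

For Hamming loss, every convex surrogate with $d\le c\bar s$ outputs has floor $\Omega(s/m)$ on some sparse distribution whose label probabilities all avoid $(1/4,3/4)$ (Theorem 5.3). Conversely, $48\bar s$ outputs suffice for a zero floor (Theorem 6.2). So even with $s=1$ and $t=0.01$, the number of outputs must be linear in $m$.

For Precision@$\kappa$ the floor decays gradually. If $t>0$, $\kappa\le s$ and $12s\le d\le cm$, then under the margin condition of [5] with exponent $\beta$ the best worst-case floor is
$$\Theta\big(\min\{1,tm/d\}^{1+\beta}\big)$$
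(Theorems 5.6 and 6.3). The constants depend only on the margin parameters.

Neither result has a logarithmic gap. The constant $c$ is very small, and the surrogate in the upper bounds is poorly conditioned. Its purpose is to show that the lower bounds have the right order.

## 2 Preliminaries and notation

Let $(X,Y)\sim P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{0,1\}^m$ and $\mathcal X$ is a metric space with at least two points. Write $P_x$ for the law of $Y$ given $X=x$, and $\eta(x)$ for its mean, with sorted entries $\eta_{(1)}(x)\ge\dots\ge\eta_{(m)}(x)$. For a distribution $q$ on $\mathcal Y$ we write $q_j=q(Y_j=1)$. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $\mathrm{kl}(a,b)$ is its value for two Bernoulli laws.

The Hamming regret of a classifier $\phi:\mathcal X\to\mathcal Y$ is
$$\mathrm{Reg}_{\ell_H}(\phi)=\frac1m\,\mathbf E\sum_{j=1}^m|2\eta_j(X)-1|\;\mathbb I\big\{\phi_j(X)\ne\mathbb I\{\eta_j(X)\ge1/2\}\big\}.$$
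If $\phi$ always selects exactly $\kappa$ labels, with $1\le\kappa<m$, its Precision@$\kappa$ regret is
$$\mathrm{Reg}_{\ell_{@\kappa}}(\phi)=\frac1\kappa\,\mathbf E\Big[\sum_{i\le\kappa}\eta_{(i)}(X)-\sum_j\phi_j(X)\eta_j(X)\Big].$$

## 3 Surrogates for multi-label classification

**Definition 3.1.** A *convex surrogate of dimension $d\ge1$* consists of a nonempty convex set $\mathcal C\subseteq\mathbb R^d$, a loss $L:\mathcal C\times\mathcal Y\to[0,\infty)$ that is convex in its first argument, and a measurable decoder $\mathrm{dec}:\mathcal C\to\mathcal Y$. For Precision@$\kappa$ the decoder selects exactly $\kappa$ labels.

The loss need not be smooth, bounded or decomposable over labels, and the decoder need not be efficient. For a distribution $q$ on $\mathcal Y$ and a measurable scoring function $f:\mathcal X\to\mathcal C$, put
$$\mathrm{reg}_L(u,q)=\mathbf E_qL(u,Y)-\inf_{u'\in\mathcal C}\mathbf E_qL(u',Y),\qquad \mathrm{Reg}_L(f)=\mathbf E\,\mathrm{reg}_L(f(X),P_X).$$

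**Definition 3.2.** The *regret floor* of a surrogate at $P$, for $\ell\in\{\ell_H,\ell_{@\kappa}\}$, is
$$\mathrm{Floor}_\ell(P)=\lim_{a\downarrow0}\ \sup\{\mathrm{Reg}_\ell(\mathrm{dec}\circ f):\mathrm{Reg}_L(f)\le a\}.$$

A positive floor excludes every bound on the target regret that vanishes with the surrogate regret, such as Eq. (5) of [5]. With $d=m$, the label-wise squared loss has floor zero for both targets.

## 4 Sparsity and margin conditions

The following are equivalent forms of Assumptions 4.1, 4.2 and 5.6 of [5]. Throughout, $s\in[m]$, $t\in[0,1/2)$ and $\bar s=s+(m-s)t$.

**Assumption 4.1** (Sparsity). For every $x$, at most $s$ entries of $\eta(x)$ exceed $t$.

**Assumption 4.2** (Margin for Hamming loss). With $\alpha\ge0$ and $C_\alpha\ge1$, for all $a\in(0,1]$,
$$\mathbf P\big(\exists j:\ 0<|2\eta_j(X)-1|\le a\big)\le C_\alpha a^\alpha .$$

**Assumption 4.3** (Margin for Precision@$\kappa$). With $\beta\ge0$ and $K_\beta\ge1$, for all $a>0$,
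$$\mathbf P\big(\eta_{(\kappa)}(X)-\eta_{(\kappa+1)}(X)<a\big)\le K_\beta a^\beta .$$

## 5 Regret lower bounds

We fix $c_0=2^{-37}$ and $c=c_0/16$. These values have not been optimized. Proofs are given in the appendices.

### 5.1 Hiding labels in the tail

The next theorem is the core of the paper.

**Theorem 5.1.** *Let $0<t\le\epsilon\le3/4$, and let $p$ be the law of $m$ independent Bernoulli$(t/100)$ labels. Let $d,r\ge1$ be integers with*
$$(d+r)\,\epsilon\le c_0\,tm .$$
*For every function $g:\mathcal Y\to\mathbb R^d$ and every set $S_0$ of at most $r$ labels, there are a set $S$ of $r$ labels, disjoint from $S_0$, and a distribution $q$ on $\mathcal Y$ such that*
$$\mathbf E_qg=\mathbf E_pg,\qquad q_j\ge\epsilon\ \ (j\in S),\qquad q_j\le t\ \ (j\notin S).$$

*Remark* 5.2. (On sharpness) The restrictions on $d$ and on $r$ are both necessary up to constants. Suppose $g$ lists the label counts in blocks of $\lfloor\epsilon/t\rfloor$ labels. Then $d=O(tm/\epsilon)$, and no marginal can reach $\epsilon$. Suppose instead that $g$ is the total label count. Then $r\epsilon\le tm/100$. Thus no nonlinear statistics do better than counts by more than a constant factor.

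### 5.2 Regret lower bound for Hamming loss

**Theorem 5.3.** *For every convex surrogate of dimension $d\le c\bar s$, there is a distribution $P$ satisfying Assumption 4.1, with $Y$ independent of $X$ and all $\eta_j\in[0,1/4]\cup[3/4,1]$, such that*
$$\mathrm{Floor}_{\ell_H}(P)\ \ge\ \frac{\min\{s,\lfloor c\bar s\rfloor\}}{2m}\ \ge\ \frac c4\cdot\frac sm .$$

The classifier that selects no label has regret at most $s/m$. When $s\le c\bar s$, the theorem is within a factor of two of this trivial guarantee.

*Remark* 5.4. (On the assumptions) The distribution in Theorem 5.3 satisfies Assumption 4.2 for every $\alpha$, with $C_\alpha=2^\alpha$. Its regression function is constant, and empirical label frequencies identify the Bayes classifier from $O(\log m)$ examples. The problem is therefore statistically easy, and the floor is caused by the surrogate.

*Remark* 5.5. (On the quantifiers) The bounds of [5] hold for one loss and all admissible distributions, and this is the kind of statement that Theorem 5.3 limits. The hard distribution depends on the surrogate and may have dependent labels. We make no claim about a random surrogate drawn after $P$ is fixed.

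### 5.3 Regret lower bound for Precision@$\kappa$

**Theorem 5.6.** *Let $t>0$, $\kappa\le s$ and $\kappa\le d\le cm$. For every convex surrogate of dimension $d$, every $\beta\ge0$ and every $K_\beta\ge1$, there is a distribution $P$ satisfying Assumptions 4.1 and 4.3 such that*
$$\mathrm{Floor}_{\ell_{@\kappa}}(P)\ge\big(c\,\min\{1,tm/d\}\big)^{1+\beta}.$$

*Remark* 5.7. (On the two losses) Fix $\kappa\le s$, take $t=1/m$, and let $m$ grow. By Theorem 6.2 below, a bounded number of outputs gives consistency for Hamming loss. Consistency for Precision@$\kappa$ needs more than $cm$ outputs, whatever the exponent $\beta$.

## 6 Regret upper bounds

### 6.1 A surrogate that recovers the likely labels

The surrogate places the labels on a line and scans them with pointers. Each pointer moves on from the previous one until it has passed probability mass of order $\epsilon$. Two further outputs per pointer estimate the probabilities of the labels next to it.

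**Theorem 6.1.** *For $\epsilon\in(0,1]$, there are a convex loss $L$ on a box $\mathcal C$ of dimension $3\big(s+1+\lfloor8(m-s)t/\epsilon\rfloor\big)$ and a measurable map $\hat\eta:\mathcal C\to[0,1]^m$ with the following property. Let $q$ be a distribution on $\mathcal Y$ whose mean $\eta$ has at most $s$ entries above $t$, and let $u\in\mathcal C$. Then*
$$\|\hat\eta(u)-\tilde\eta\|_2^2\le\mathrm{reg}_L(u,q)$$
*for some $\tilde\eta$ obtained from $\eta$ by replacing some entries smaller than $\epsilon$ with zero.*

### 6.2 Regret upper bound for Hamming loss

**Theorem 6.2.** *There is a convex surrogate of dimension at most $48\bar s$ such that, under Assumptions 4.1 and 4.2, every $f$ satisfies*
$$\mathrm{Reg}_{\ell_H}(\mathrm{dec}\circ f)\le(C_\alpha+4)\Big(\frac sm\Big)^{\frac1{\alpha+2}}\mathrm{Reg}_L(f)^{\frac{\alpha+1}{\alpha+2}}+\frac{8\,\mathrm{Reg}_L(f)}{1-2t}.$$
*In particular, its floor is zero under Assumption 4.1 alone.*

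The first term has the form obtained in [5] for the truncated quadratic loss with $m$ outputs. Our loss has a much larger range, however, so the sample-size bounds of [5] do not carry over.

### 6.3 Regret upper bound for Precision@$\kappa$

**Theorem 6.3.** *Let $t>0$ and $d\ge12s$. There is a convex surrogate of dimension at most $d$ such that, for every $P$ satisfying Assumptions 4.1 and 4.3,*
$$\mathrm{Floor}_{\ell_{@\kappa}}(P)\le K_\beta\big(192\min\{1,tm/d\}\big)^{1+\beta}.$$

## 7 Conclusions

In the sparse model of [5], the tail labels are never selected by the Bayes classifier for Hamming loss. Yet their total mass counts toward the dimension of a consistent convex surrogate just as the $s$ leading labels do. The same mass governs the trade-off between dimension and regret for Precision@$\kappa$. We leave open the sharp constants, the corresponding floors for conditionally independent labels, and whether a well-conditioned loss can attain the optimal dimension.

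# Supplementary material

## A Technical lemmas

The first lemma is a version of the argument of [12, 6]. It does not require a minimizer to exist.

**Lemma A.1.** *Fix a convex surrogate of dimension $d$ and a distribution $p$ on $\mathcal Y$. There is $g:\operatorname{supp}p\to\mathbb R^d$ such that every distribution $q\ll p$ with $\mathbf E_qg=\mathbf E_pg$ satisfies*
$$\mathrm{reg}_L(u,q)\le\max_{y\in\operatorname{supp}p}\frac{q(y)}{p(y)}\cdot\mathrm{reg}_L(u,p)\qquad\text{for all }u\in\mathcal C.$$

*Proof.* We use [14, Theorem 16.4]. If finitely many proper convex functions $f_y$ have domains whose relative interiors share a point, then their conjugates satisfy
$$\Big(\sum_y f_y\Big)^*(0)=\min\Big\{\sum_y f_y^*(x_y):\sum_y x_y=0\Big\}.$$
Apply this for $y\in\operatorname{supp}p$ to $f_y=p(y)L(\cdot,y)$, extended by $+\infty$ outside $\mathcal C$. For a minimizing family $(x_y)$, set $g(y)=x_y/p(y)$ and $b(y)=-f_y^*(x_y)/p(y)$. Then $\mathbf E_pg=0$ and $\mathbf E_pb=\inf_u\mathbf E_pL(u,Y)$. By the definition of the conjugate,
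$$\Delta(u,y):=L(u,y)-b(y)-\langle g(y),u\rangle\ge0 .$$
It follows that $\mathbf E_p\Delta(u,Y)=\mathrm{reg}_L(u,p)$. If $\mathbf E_qg=0$, then $\mathbf E_qL(u,Y)=\mathbf E_qb+\mathbf E_q\Delta(u,Y)$ for every $u$. Hence $\mathrm{reg}_L(u,q)\le\mathbf E_q\Delta(u,Y)$, and the claim follows because $\Delta\ge0$. $\square$

Next, define the Huber function
$$H(x)=\max_{|\psi|\le1}\Big(\psi x-\frac{\psi^2}8\Big)=\begin{cases}2x^2,&|x|\le1/4,\\ |x|-1/8,&|x|>1/4.\end{cases}$$

**Lemma A.2.** *Let $W\subseteq\mathbb R^n$ be a linear subspace, $\gamma>0$, and $\Phi(x)=\gamma\sum_jH(x_j)$. Let $G$ have density proportional to $e^{-\Phi}$ on $W$, with $G=0$ if $W=\{0\}$. Then $\mathbf E\Phi(G)\le\dim W$, and*
$$\mathrm{KL}\big(\mathrm{law}(x+G)\,\|\,\mathrm{law}(G)\big)\le\Phi(x)\qquad\text{for all }x\in W.$$

*Proof.* Convexity and $\Phi(0)=0$ give $\Phi(x)\le\langle x,\nabla\Phi(x)\rangle$. Integration by parts on $W$ gives $\mathbf E\langle G,\nabla\Phi(G)\rangle=\dim W$. This proves the first claim.

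The derivative $H'$ is $4$-Lipschitz and bounded by $1$ in absolute value. So for real $a,b$,
$$H(a+b)+H(a-b)-2H(a)\le\int_0^{|b|}\min\{8v,2\}\,dv=2H(b).$$
The relative entropy equals $\mathbf E[\Phi(G+x)-\Phi(G)]$. Since $G$ is symmetric and $\Phi$ is even, this is $\frac12\mathbf E[\Phi(G+x)+\Phi(G-x)-2\Phi(G)]\le\Phi(x)$. $\square$

## B Proof of Theorem 5.1

We raise the labels one at a time, keeping a set $U$ of *free* labels that remain nearly independent. There are four steps.

- If no free label can be raised, duality gives a predictor for each of them, and these predictors have low rank.
- After adding noise, the predictors carry little information in total, yet reveal a fixed amount about a typical free label. This is a contradiction.
- Hence some label can be raised, at an entropy cost of $O(\epsilon)$.
- We freeze that label, and any label whose marginal has become too large, and repeat.

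Put $\tau=t/100$ and $\delta=1/128$. Note that $\tau\le\epsilon/100$. For a distribution $q$ and $U\subseteq[m]$, define on $\operatorname{supp}q$
$$\lambda_{q,U}(y)=\log\frac{q(y_U\mid y_{U^c})}{p(y_U)},\qquad\Lambda(q,U)=\mathbf E_q\lambda_{q,U}\ge0 .$$
For $i\in U$, the chain rule and Jensen's inequality give
$$\Lambda(q,U\setminus\{i\})=\Lambda(q,U)-\mathbf E_q\,\mathrm{kl}\big(q(Y_i=1\mid Y_{U^c}),\tau\big)\le\Lambda(q,U)-\mathrm{kl}(q_i,\tau).\tag{1}$$
We also use the elementary bound
$$\mathrm{kl}(a,\tau)\ge a\log(a/\tau)-a+\tau.\tag{2}$$

**Lemma B.1.** *Let $n=|U|$. Suppose that $q_i\le2\tau$ for all $i\in U$, and that*
$$\Lambda(q,U)+\frac{(d+2)\epsilon}{2\delta^2}\le\delta^2\tau n.\tag{3}$$
*Then there are $j\in U$ and a distribution $q'$ such that:*

1. *$\mathbf E_{q'}g=\mathbf E_qg$, and $Y_{U^c}$ has the same law under $q'$ and $q$;*
2. *$q'_j\ge\epsilon$, and $q'_i\le t$ for all $i\in U\setminus\{j\}$;*
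3. *$\Lambda(q',U\setminus\{j\})\le\Lambda(q,U)+20\epsilon$.*

*Proof.* Let $\Omega=\operatorname{supp}q$ and $\bar g=(g,\lambda_{q,U}):\Omega\to\mathbb R^{d+1}$. Let $V$ be the space of functions on $\Omega$ of the form $\langle w,\bar g(y)\rangle+b(y_{U^c})$, where $w\in\mathbb R^{d+1}$ and $b$ is an arbitrary function. Set $B=\epsilon/\delta\le96$.

For $j\in U$, consider the following program over $\psi:\Omega\to[-1,1]$ and $\omega:\Omega\to[0,1]$:
$$\begin{aligned}\text{maximize}\quad&\tfrac B\tau\mathbf E_q[Y_j\omega]-\tfrac18\mathbf E_q\psi^2\\ \text{subject to}\quad&\mathbf E_q\big[(\psi+\tfrac B\tau Y_j\omega)F\big]=0\quad(F\in V),\\ &\mathbf E_q[Y_iY_j\omega]\le\tau^2\quad(i\in U\setminus\{j\}).\end{aligned}\tag{4}$$
The feasible set is compact and contains $(0,0)$. We claim that the value is at least $\epsilon$ for some $j\in U$. Suppose it is not.

**Step 1: dual certificates.** Introduce multipliers $F\in V$ and $\frac B\tau a_i\ge0$, and write $Z=\sum_{i\in U\setminus\{j\}}a_iY_i$. The Lagrangian is
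$$\tfrac B\tau\mathbf E_q[Y_j\omega(1-F-Z)]+B\tau\sum_ia_i-\mathbf E_q\big[\psi F+\psi^2/8\big].$$
It is continuous and concave in $(\psi,\omega)$ on a compact convex set, and affine in the multipliers. The minimax theorem [15] therefore lets us exchange the maximum and the infimum. Maximizing pointwise shows that the value of (4) is
$$\inf_{F\in V,\ a\ge0}\Big\{\tfrac B\tau\mathbf E_q[Y_j(1-F-Z)_+]+B\tau\sum_ia_i+\mathbf E_qH(F)\Big\}.$$
All three terms are nonnegative. So for each $j\in U$ there are $F_j=\langle w_j,\bar g\rangle+b_j(y_{U^c})$ and $Z_j=\sum_{i\in U\setminus\{j\}}a_{ji}Y_i$, with $a_{ji}\ge0$, such that
$$\mathbf E_q[Y_j(1-F_j-Z_j)_+]\le\delta\tau,\qquad\mathbf E_qZ_j\le2\delta,\qquad\mathbf E_qH(F_j)\le\epsilon.\tag{5}$$
The middle bound uses $\tau\sum_ia_{ji}\le\delta$ and $q_i\le2\tau$.

**Step 2: adding noise.** Given $y_{U^c}$, the vector $\mathbf F(y)=(F_j(y))_{j\in U}$ lies in the linear space
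$$W(y_{U^c})=\big\{(\langle w_j,x\rangle+x'\,b_j(y_{U^c}))_{j\in U}:\ x\in\mathbb R^{d+1},\ x'\in\mathbb R\big\}.$$
Its dimension is at most $d+2$, however many labels lie outside $U$.

Draw $Y\sim q$. Given $Y$, draw $G$ on $W(Y_{U^c})$ as in Lemma A.2, with $\gamma=(d+2)/(2\delta^2n)$. Set $M=\mathbf F(Y)+G$. Unsubscripted expectations refer to this experiment, and sums over $j$ range over $U$. By Jensen's inequality and Lemma A.2,
$$H\Big(\frac1n\sum_j\mathbf E|G_j|\Big)\le\frac{d+2}{\gamma n}=2\delta^2=H(\delta),\qquad\text{so}\qquad\sum_j\mathbf E|G_j|\le\delta n.\tag{6}$$

Let $Q$ be the law of $(Y,M)$. Define a second law $Q_0$ as follows. Draw $Y_{U^c}$ from its law under $q$, draw $M$ from the noise law on $W(Y_{U^c})$, and draw $Y_U$ from $p$ independently of both. The chain rule, Lemma A.2, (5) and (3) give
$$\mathrm{KL}(Q\|Q_0)\le\Lambda(q,U)+\gamma\sum_j\mathbf E_qH(F_j)\le\Lambda(q,U)+\gamma n\epsilon\le\delta^2\tau n .$$

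Call a family $(\theta_j)_{j\in U}$ of $[0,1]$-valued variables *predictable* if, for some ordering of $U$, each $\theta_j$ is a function of $Y_{U^c}$, of $M$, and of the labels in $U$ that precede $j$. For $|x|\le1$ we have $\mathbf E_pe^{x(Y_j-\tau)}\le e^{\tau x^2}$. Conditioning successively gives
$$\mathbf E_{Q_0}\exp\Big(\pm\delta\sum_j\theta_j(Y_j-\tau)\Big)\le e^{\delta^2\tau n}.$$
The change of measure inequality $\mathbf E_QA\le\mathrm{KL}(Q\|Q_0)+\log\mathbf E_{Q_0}e^A$ holds for every bounded $A$ [4, Chapter 4]. Every predictable family therefore satisfies
$$\Big|\sum_j\mathbf E[Y_j\theta_j]-\tau\sum_j\mathbf E\theta_j\Big|\le2\delta\tau n.\tag{7}$$

**Step 3: the contradiction.** Let $T(x)=\min\{H(x),7/8\}$. This function is nonnegative and $1$-Lipschitz, and $T(x)\ge7/8-(1-x)_+$. Split $Z_j=Z_j^<+Z_j^>$ into the terms with $i<j$ and with $i>j$. Then, pointwise,
$$\tfrac78-T(M_j)\le(1-F_j-Z_j)_++(|G_j|\wedge1)+(Z_j^<\wedge1)+(Z_j^>\wedge1).\tag{8}$$
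Indeed, (8) is trivial if one of the last three terms equals $1$. Otherwise it follows from $(1-M_j)_+\le(1-F_j-Z_j)_++Z_j+|G_j|$.

Multiply (8) by $Y_j$, take expectations, and sum over $j$. On the left, the family $7/8-T(M_j)$ is predictable, and $\mathbf ET(M_j)\le3/4+\mathbf E|G_j|$ by (5). By (6) and (7), the left side is at least $(1/8-3\delta)\tau n$. The terms on the right are bounded as follows.

- The first contributes at most $\delta\tau n$, by (5).
- For the second, let $\theta_j=\mathbf E[\,|G_j|\wedge1\mid Y\,]$. This depends only on $Y_{U^c}$, so the family is predictable. By (6) and (7), the contribution is at most $3\delta\tau n$.
- The last two are predictable for the increasing and the decreasing order, respectively. By (5) and (7), together they contribute at most $2\delta\tau n+4\delta\tau n$.

Thus $1/8\le13\delta=13/128$, which is false. This proves the claim.

**Step 4: raising a label.** Take $j$ for which (4) has value at least $\epsilon$, and an optimal pair $(\psi,\omega)$. With $\nu=\frac B\tau\mathbf E_q[Y_j\omega]$, we have $\nu\ge\epsilon$ and $\mathbf E_q\psi^2\le8\nu$. Multiplying the pair by $\epsilon/\nu$ keeps it feasible and gives
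$$\tfrac B\tau\mathbf E_q[Y_j\omega]=\epsilon,\qquad\mathbf E_q\psi^2\le8\epsilon .$$
Let $\rho=1+\psi+\frac B\tau y_j\omega\ge0$ and $q'=\rho q$. By the equality constraints, $q'$ and $q$ give the same integral to every member of $V$. In particular $q'$ is a probability distribution, and property 1 holds.

For $i\in U\setminus\{j\}$ we have $q'_i\le2q_i+B\tau\le100\tau=t$. Also $\epsilon\le q'_j\le\epsilon+4\tau\le2\epsilon$. This gives property 2.

For property 3, write $\mathrm{KL}(q'\|q)=\mathbf E_q[\rho\log\rho-\rho+1]$. On $\{y_j=0\}$ the integrand is at most $(\rho-1)^2=\psi^2$. On $\{y_j=1\}$ we have $\rho\le129\epsilon/\tau$. Together with (2), this yields
$$\begin{aligned}\mathrm{KL}(q'\|q)&\le8\epsilon+q'_j\log(129\epsilon/\tau)-q'_j+2\tau\\&\le\mathrm{kl}(q'_j,\tau)+8\epsilon+2\epsilon\log129+\tau\ \le\ \mathrm{kl}(q'_j,\tau)+20\epsilon .\end{aligned}$$
The law of $Y_{U^c}$ is unchanged and $\lambda_{q,U}\in V$, so
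$$\Lambda(q',U)=\mathrm{KL}(q'\|q)+\mathbf E_{q'}\lambda_{q,U}=\mathrm{KL}(q'\|q)+\Lambda(q,U).$$
Applying (1) to $q'$ and $j$ removes the term $\mathrm{kl}(q'_j,\tau)$ and proves property 3. $\square$

*Proof of Theorem 5.1.* Start with $q=p$ and $U=[m]\setminus S_0$, so that $\Lambda(q,U)=0$. In each round, apply Lemma B.1, replace $q$ by $q'$, and move $j$ from $U$ into $S$. Then remove from $U$ every label whose marginal now exceeds $2\tau$.

We check that (3) holds as long as at most $r$ rounds have been completed. Let $k$ be the number of labels removed so far for exceeding $2\tau$. By (1) and (2), each such removal lowers $\Lambda$ by at least $(2\log2-1)\tau\ge\tau/3$. Hence
$$0\le\Lambda(q,U)\le20\epsilon r-k\tau/3 .$$
The hypothesis of the theorem reads $(d+r)\epsilon\le100c_0\tau m\le2^{-30}\tau m$. Therefore
$$m-|U|\le2r+60\epsilon r/\tau\le61\epsilon r/\tau\le m/2 .$$
The left side of (3) is at most
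$$20\epsilon r+2^{13}(d+2)\epsilon\le2^{15}(d+r)\epsilon\le2^{-15}\tau m\le\delta^2\tau|U| .$$

So all $r$ rounds can be carried out. Each preserves the mean of $g$, and the marginal of a label never changes after it leaves $U$. Labels in $S$ therefore end with marginal at least $\epsilon$, and all others with marginal at most $t$. $\square$

## C Proofs of Theorem 5.3 and Theorem 5.6

Both proofs start in the same way. Given a distribution $p$, choose $u_1,u_2,\ldots\in\mathcal C$ with $\mathrm{reg}_L(u_n,p)\to0$. Since $\mathcal Y$ is finite, we may pass to a subsequence on which the decoder always selects the same label set $\hat S$. Let $g$ be given by Lemma A.1. Then
$$\mathrm{reg}_L(u_n,q)\to0\quad\text{for every }q\ll p\text{ with }\mathbf E_qg=\mathbf E_pg.\tag{9}$$

*Proof of Theorem 5.3.* If $s\le tm$, put $m'=m$ and $t'=\min\{t,1/4\}$. Otherwise put $m'=s$ and $t'=1/4$. In both cases $t'm'\ge\bar s/8$. Under $p$, let the first $m'$ labels be independent Bernoulli$(t'/100)$, and let the others be zero.

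Set $r=\min\{s,\lfloor c\bar s\rfloor\}$. Since $c\bar s\ge d\ge1$, we have $r\ge1$ and $r\ge cs/2$.

If $|\hat S|\ge r$, take $q=p$. Every label of $\hat S$ is then a false positive, at a cost of at least $1/(2m)$.

If $|\hat S|<r$, apply Theorem 5.1 on the first $m'$ labels, with tail level $t'$, $\epsilon=3/4$ and $S_0=\hat S\cap[m']$. Its hypothesis holds because
$$\tfrac34(d+r)\le\tfrac32c\bar s\le c_0\bar s/8\le c_0t'm' .$$
Under the resulting $q$, each of the $r$ labels of $S$ is a false negative, at a cost of at least $1/(2m)$.

In either case, no marginal of $q$ lies in $(1/4,3/4)$. At most $s$ marginals exceed $t$: when $s\le tm$ this follows from $r\le s$ and $t'\le t$, and otherwise only $s$ labels can be nonzero. Let $P_x=q$ for all $x$. By (9), the constant scoring functions $u_n$ show that the floor is at least $r/(2m)$. $\square$

*Proof of Theorem 5.6.* Let $t'=\min\{t,1/4\}\ge t/2$, and let $p$ be the product of $m$ Bernoulli$(t'/100)$ laws. Put
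$$\epsilon=\min\Big\{\frac34,\frac{c_0t'm}{2d}\Big\},\qquad\xi=\frac\epsilon2\ge c\min\{1,tm/d\}.$$
Since $d\le cm$, we have $\epsilon\ge2t'$. Since $\kappa\le d$, we have $(d+\kappa)\epsilon\le c_0t'm$.

Apply Theorem 5.1 with tail level $t'$, $r=\kappa$ and $S_0=\hat S$. Under $q$, the top $\kappa$ labels are those of $S$, and they exceed every other label by at least $\epsilon-t'\ge\xi$. As $\hat S$ is disjoint from $S$, its conditional regret is at least $\xi$.

Let $X=x_1$ with probability $\xi^\beta$, and let $P_{x_1}=q$. Otherwise let $X=x_0$, a second point at which exactly the first $\kappa$ labels are always present. Assumption 4.1 holds because $\kappa\le s$. The probability in Assumption 4.3 is zero for $a\le\xi$, at most $\xi^\beta$ for $\xi<a\le1$, and at most $1$ for $a>1$. So that assumption holds too.

Take $f_n(x_1)=u_n$, and let $f_n(x_0)$ be a minimizing sequence for $P_{x_0}$. By (9), $\mathrm{Reg}_L(f_n)\to0$, while the Precision@$\kappa$ regret stays at least $\xi^{1+\beta}$. $\square$

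## D Proof of Theorem 6.1

**The construction.** Fix smooth functions $\sigma,\chi:\mathbb R\to[0,1]$. Let $\sigma$ be nondecreasing, equal to $0$ on $(-\infty,-1/8]$ and to $1$ on $[1/8,\infty)$. Let $\chi$ equal $1$ on $[-7/8,7/8]$ and $0$ outside $(-1,1)$. For $y\in[0,1]^m$ and $b\in\{0,1\}$, define
$$C_y(z)=\sum_jy_j\sigma(z-j),\qquad R_y^b(z)=\sum_{j\equiv b\ (\mathrm{mod}\ 2)}y_j\chi(z-j).$$
The function $C_y$ is nondecreasing, and $R_y^b$ takes values in $[0,1]$. Let $\gamma=\epsilon/(4(m+2))$ and $h(z)=\epsilon/2-\gamma z$. Then $h\in[\epsilon/4,\epsilon/2]$ on $[0,m+2]$.

Let $N=s+1+\lfloor8(m-s)t/\epsilon\rfloor$. A point $u\in\mathcal C$ consists of pointers $z_i\in[0,m+2]$ and values $v_{i,0},v_{i,1}\in[0,1]$, for $i\in[N]$. Set $z_0=0$ and
$$A_i(u,y)=\int_0^{z_i}\big[C_y(w)-C_y(z_{i-1}+\tfrac12)-h(w)\big]\,dw .$$
Then $|A_i|\le D:=(m+1)(m+2)$. For a sufficiently large $\Gamma\ge1$, depending only on $m$ and $\epsilon$, let
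$$L(u,y)=\sum_{i=1}^N\Gamma^{N+1-i}\big(A_i(u,y)+D\big)+\sum_{i,b}\big(v_{i,b}-R_y^b(z_i)\big)^2 .$$

Call a label $j$ *covered* if $|z_i-j|\le7/8$ for some $i\in[N]$. In that case set $\hat\eta_j(u)=v_{i,\,j\bmod2}$ for the first such $i$. Otherwise set $\hat\eta_j(u)=0$.

**Convexity.** Let $J$ bound the absolute values of all second partial derivatives of the $A_i$ and the $R_y^b$ on the box. Consider a direction whose pointer components are $x_1,\dots,x_N$, and put $x_0=0$. Since $\partial^2A_i/\partial z_i^2\ge\gamma$, the second derivative of $A_i$ in this direction is at least
$$\gamma x_i^2-2J|x_ix_{i-1}|-Jx_{i-1}^2\ \ge\ \tfrac\gamma2x_i^2-J'x_{i-1}^2,\qquad J'=J+2J^2/\gamma .$$
Each squared term with index $i$ has second derivative at least $-2Jx_i^2$. The second derivative of $L$ is therefore at least
$$\sum_i\big[\Gamma^{N-i}(\Gamma\gamma/2-J')-4J\big]x_i^2 .$$
This is nonnegative once $\Gamma\gamma/2\ge J'+4J$. We also require $\Gamma\epsilon/64\ge2D+2+m$.

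**Covered labels are estimated accurately.** Replacing every $v_{i,b}$ by $R_\eta^b(z_i)=\mathbf E_qR_Y^b(z_i)$ lowers the expected loss by $\sum_{i,b}(v_{i,b}-R_\eta^b(z_i))^2$. If $z_i$ covers $j$, then $R_\eta^{j\bmod2}(z_i)=\eta_j$. Distinct covered labels use distinct pairs $(i,b)$. Hence
$$\sum_{j\text{ covered}}(\hat\eta_j(u)-\eta_j)^2\le\mathrm{reg}_L(u,q).\tag{10}$$

**Likely labels are covered.** If $\mathrm{reg}_L(u,q)\ge m$, the theorem holds with $\tilde\eta=\eta$. So assume $\mathrm{reg}_L(u,q)<m$.

Each $A_i$ is affine in $y$, so $\mathbf E_qA_i(u,Y)=A_i(u,\eta)$. A change in $z_i$ affects only $A_i$, $A_{i+1}$ (if $i<N$), and two squared terms. If such a change lowered $A_i(u,\eta)$ by at least $\epsilon/64$, it would lower the expected loss by at least
$$\Gamma^{N-i}(\Gamma\epsilon/64-2D)-2\ge m .$$
So no such change exists.

We first show that some pointer exceeds $m+1$. Suppose none does. Then for every $i$,
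$$C_\eta(z_i+\tfrac18)-C_\eta(z_{i-1}+\tfrac12)>\epsilon/8 .$$
Indeed, otherwise the integrand of $A_i(u,\eta)$ is at most $-\epsilon/8$ on $[z_i,z_i+1/8]$, and raising $z_i$ by $1/8$ gains at least $\epsilon/64$.

The intervals $I_i=[z_{i-1}+\frac12,z_i+\frac18]$ are therefore nonempty. They are arranged from left to right with gaps of length $3/8$, so each window $[j-\frac18,j+\frac18]$ meets at most one of them. Grouping labels by the interval that their window meets gives $N$ disjoint groups, each with $\sum_j\eta_j>\epsilon/8$. At most $s$ groups contain one of the $s$ most likely labels. The other groups have total mass at most $(m-s)t$. Thus $N\le s+8(m-s)t/\epsilon$, contradicting the choice of $N$.

Now suppose that $\eta_j\ge\epsilon$ and $j$ is not covered. Let $i$ be the first index with $z_i>j$. Then $z_i>j+7/8$ and $z_{i-1}<j-7/8$. On $[z_i-\frac12,z_i]$, the integrand of $A_i(u,\eta)$ is at least $\eta_j-\epsilon/2\ge\epsilon/2$. Lowering $z_i$ by $1/2$ gains at least $\epsilon/4$, which is impossible.

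So every uncovered label has $\eta_j<\epsilon$. Let $\tilde\eta$ be $\eta$ with these entries set to zero. The theorem follows from (10). $\square$

## E Proofs of Theorem 6.2 and Theorem 6.3

*Proof of Theorem 6.2.* Take the loss of Theorem 6.1 with $\epsilon=1/2$, divide it by $m$, and call the result $L$. Its dimension is at most $6s+48(m-s)t\le48\bar s$. The decoder selects $j$ when $\hat\eta_j\ge1/2$.

Let $E(x)$ be the set of labels on which $\mathrm{dec}(f(x))$ differs from the Bayes classifier. For $j\in E(x)$ we have $|\hat\eta_j-\tilde\eta_j|\ge|\eta_j-1/2|$, whether or not the entry $j$ was set to zero. Hence
$$\frac1m\sum_{j\in E(x)}(2\eta_j(x)-1)^2\le4\,\mathrm{reg}_L(f(x),P_x).$$
Let $0<a<1-2t$. A label with $|2\eta_j(x)-1|\le a$ has $\eta_j(x)>t$, so there are at most $s$ such labels. Treating them separately from the rest gives
$$\mathrm{Reg}_{\ell_H}(\mathrm{dec}\circ f)\le\frac smC_\alpha a^{1+\alpha}+\frac{4\,\mathrm{Reg}_L(f)}a .$$
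Choose $a=\min\{(m\,\mathrm{Reg}_L(f)/s)^{1/(\alpha+2)},(1-2t)/2\}$, or let $a\downarrow0$ if $\mathrm{Reg}_L(f)=0$. This gives the stated bound. The last claim follows because Assumption 4.2 always holds with $\alpha=0$ and $C_\alpha=1$. $\square$

*Proof of Theorem 6.3.* Let $\epsilon=48tm/d$. If $\epsilon>1$, the stated bound exceeds $1$ and there is nothing to prove. Otherwise use Theorem 6.1, which gives dimension at most $6s+24tm/\epsilon\le d$. The decoder selects the $\kappa$ largest entries of $\hat\eta$, breaking ties by index.

If $\mathrm{reg}_L(f(x),P_x)\le\epsilon^2$, then $\|\hat\eta(f(x))-\eta(x)\|_\infty\le2\epsilon$. The conditional Precision@$\kappa$ regret is then at most $4\epsilon$, and it is zero unless $\eta_{(\kappa)}(x)-\eta_{(\kappa+1)}(x)\le4\epsilon$. Assumption 4.3, with $a\downarrow4\epsilon$, and Markov's inequality give
$$\mathrm{Reg}_{\ell_{@\kappa}}(\mathrm{dec}\circ f)\le K_\beta(4\epsilon)^{1+\beta}+\mathrm{Reg}_L(f)/\epsilon^2 .$$
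Letting $\mathrm{Reg}_L(f)\to0$ proves the theorem. $\square$
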